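# Cards on the Table: On the Fewest Cuts for Consistent Listwise Rerankers

Claude

*Autonomous unpublished manuscript*

### Abstract

DealRank reranks $N=Hw$ candidates in $H+1$ calls of $w$ passages. It deals them into $H$ hands and sends the top $q=w/H$ of each to a final call. Under a simple retriever model, dealing is known to be the best split with equal quotas. We determine how much better an arbitrary schedule can do at the same cost. We assume a consistent ranker and a uniformly random true order, which for randomized schedules is equivalent to the worst-case list.

When the target top $k$ fills the final call ($k=w$), every split cuts $\Omega(H\sqrt q)$ of its passages on average. Placing a few *community cards* in every hand and interpolating between them cuts $O(Hq^{1/3})$, with the same calls, rounds and passage reads. We prove a matching lower bound for all two-round schedules with this many reads. For fixed $H$ and $k=w$, a third round lowers the optimum for $H+1$ calls to $\Theta(w^{1/6})$, and further rounds do not change its order. For fixed $H\ge3$ and $q<k<w$, the least probability of any cut in two rounds at DealRank's cost decays exponentially in $(w-k)^{3/2}/\sqrt w$, against $(w-k)^2/w$ for splits. These gains are asymptotic, and we claim none at $w=20$.

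**Table 1.** Least expected cuts with $H+1$ calls and $k=w$.

| Schedules | Any $H\ge2$ | Fixed $H$ |
|---|---|---|
| Two rounds, disjoint hands (dealing) | $\Theta(Hq^{1/2})$ | $\Theta(w^{1/2})$ |
| Two rounds, arbitrary hands | $\Theta(Hq^{1/3})$ | $\Theta(w^{1/3})$ |
| Three or more rounds | not determined | $\Theta(w^{1/6})$ |

## 1 Introduction

A listwise reranker orders only $w$ passages at a time, so a longer list needs a schedule of calls. Parallel schedules rank several groups at once and send the leaders of each to a final call. A top passage that does not reach this call is *cut*. It is then either lost or recovered in a further round, as in BlitzRank [1].

Clavié et al. [3] show that, under a simple retriever model, dealing round-robin by retriever rank minimizes expected cuts among splits with equal quotas. Their schedule, DealRank, takes $H+1$ calls, which they show are needed even to find the best passage on every list. Approximate top-$k$ kernels also use disjoint buckets [8], and their loss has been computed for one bucketing stage [12] and modelled for several [6]. None of these analyses bounds the loss of a schedule whose groups overlap.

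Overlap can help because disjoint hands reveal nothing about how they compare with one another. A passage held by every hand, like a community card in poker, has an exactly known place among all the passages read. With $d$ such cards, only the roughly $N/d$ passages between two of them remain in doubt. Interpolating within this gap misplaces about $\sqrt{HN/d}$ passages, while the candidates pushed out to make room cost about $d$ cuts. Balancing the two terms gives a cube root. The main question is whether another pattern of overlap, or a better use of the answers, can do more.

The ingredients have precedents. TDPart compares parallel windows with one shared pivot taken from a first call [10], and Floyd and Rivest choose pivots near the target from a sample [5]. JointRank ranks overlapping blocks, reading every candidate several times [4]. The square-root error of interpolation underlies interpolation search [11], and McGregor and Valiant obtain a cube-root rank error in the different setting of random-order streams [9].

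The closest lower bound is that of Braverman, Mao and Weinberg [2]: one round of $dn$ pairwise comparisons misplaces $\Omega(n/d)$ of $n$ items around the median. They observe that an item cannot be placed unless it meets something between itself and the threshold. Our Lemma 3 extends this idea to listwise calls, where items near the threshold do meet one another and only the interleaving of different calls stays hidden.

### 1.1 Contribution

All results assume a consistent ranker and the loss defined in §2.

First, we find the optimal loss of two-round schedules at $k=w$, up to absolute constants, for all $H\ge 2$ and $q\ge1$ (Proposition 1). At DealRank's cost, dealing is off by a factor of $\Theta(q^{1/6})$. We also determine the value of up to $N/64$ extra reads, and the price of always advancing the best passage.

Second, for fixed $H\ge3$, we find the order of the optimal error exponent when the final call has spare slots (Proposition 2). A sufficiently small constant probability of a cut requires $\Theta(w^{1/3})$ spare slots, where a split needs $\Theta(w^{1/2})$.

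Third, for fixed $H$ and $k=w$, we determine what additional rounds can achieve with $H+1$ calls (Proposition 3). Three rounds cut $O(w^{1/6})$ passages, and even a fully sequential schedule cuts $\Omega(w^{1/6})$.

## 2 Cuts and Community Cards

**Setting.** Let $H\ge2$ and $q\ge1$ be integers, $w=Hq$ and $N=Hw$. The ranker is *consistent*: it orders every call by one true order. A passage's *rank* is its position in the retriever's list, and its *place* is its position in the true order. The set $T$ holds the passages in the first $k\le w$ places.

A schedule issues calls of at most $w$ passages in rounds, and each round may depend on all earlier answers. The last round is a single final call $F$. The schedule *cuts* $|T\setminus F|$ passages.

Its *reads* are the total size of the calls before $F$, so DealRank uses $N$ reads. A passage is *unread*, *private* or *shared* if it lies in none, exactly one, or several of these calls. An unread passage may still be put in $F$.

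We write $S=w-k$ for the number of spare slots. Since $|F|\le w$,
$$|F\triangle T|\le 2\,|T\setminus F|+S. \tag{1}$$

**Loss.** The loss $\ell$ is the expected number of cuts under a uniformly random true order, and $\ell^*$ is its minimum over a class of schedules. Shuffling the input makes any list uniform, and no schedule does better on its worst list than on average. Thus $\ell^*$ is also the best guarantee that a randomized schedule can give on every list, whatever the retriever. The same applies to the probability of a cut. In lower bounds we may assume that the schedule is deterministic.

We also compare unshuffled schedules at *depth* $R$. There the retriever's top $R$ take the first $R$ places in uniformly random order, and the rest follow in a fixed order. This gives $T$ the law used in [3], and $R=N$ is the uniform case.

**Standard facts.** Let $X\sim\mathrm{Hyp}(n,m,j)$ count the marked items in $j$ draws without replacement from $n$ items, $m$ of them marked. Let $B\sim\mathrm{Bin}(m,1/2)$, and let $a$ be any real number.

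- **(F1)** $\operatorname{Var}X\le m/4$, and each tail of $X$ at distance $t$ from its mean has probability at most $e^{-2t^2/j}$ [7].
- **(F2)** $X$ has the law of a sum of independent Bernoulli variables [13]. Hence, if $\sigma^2=\operatorname{Var}X\ge1/8$, then $\max_x\Pr(X=x)=O(1/\sigma)$ and $\mathbb E|X-a|=\Omega(\sigma)$.
- **(F3)** $\mathbb E|B-a|\ge\sqrt m/3$. For $0<t\le m/8$, $\Pr(|B-a|\ge t)\ge c_0e^{-C_0t^2/m}$, with absolute constants $c_0,C_0>0$.

### 2.1 Hold'em

The schedule **Hold'em**$(d)$ puts the retriever's top $d$ passages in all $H$ hands. It deals the following ranks round-robin until each hand has $w$ passages, which leaves the deepest $(H-1)d$ unread. It then ranks the hands in parallel.

Let $T'$ be the top $k$ of the passages read. It contains every read passage of $T$. Counting the passages above a community card, across all hands, shows whether that card is in $T'$.

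The *gap* $G$ consists of the read passages strictly between the last community card in $T'$ and the first one outside it. If either card does not exist, the gap extends to that end of the order. The answers determine $G$, the set $T'\setminus G$, and the number $j=|T'\cap G|$.

Let hand $h$ hold $n_h$ passages of $G$, of which an unknown number $X_h$ lie in $T'$. Round the numbers $jn_h/|G|$ up or down to integers $f_h$ with sum $j$, taking $f_h=0$ if $G$ is empty. Hold'em advances $T'\setminus G$ and the best $f_h$ gap passages of each hand.

**Lemma 1.** *Apply this advancement rule to $M$ hands, where each read passage lies in one hand or in all of them. Under a uniform order and given the answers, $X_h\sim\mathrm{Hyp}(|G|,n_h,j)$. Moreover,*
$$\mathbb E|T'\setminus F|\le\tfrac14\sqrt{M\,\mathbb E|G|}+\tfrac M2. \tag{2}$$
*This also holds if the community cards are chosen from the first hand after it has been ranked. If the hands and the $d$ community cards are fixed in advance, then for all $t>0$,*
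$$\mathbb E|G|\le\frac{2N}{d+1},\qquad \Pr(|G|\ge2t)\le2e^{-dt/N}. \tag{3}$$

*Proof.* The gap is an interval in the order of the read passages. Every interleaving of the hands within it gives the same answers, so all interleavings are equally likely. This gives the law of $X_h$.

Since $\sum_hX_h=\sum_hf_h$, we have $|T'\setminus F|=\frac12\sum_h|X_h-f_h|$. By (F1), its conditional mean is at most $\frac12\sum_h(\frac12\sqrt{n_h}+1)$. Cauchy–Schwarz and Jensen's inequality give (2).

Cards fixed in advance occupy a uniform $d$-subset of the $n\le N$ positions in the order of the read passages. They avoid $t$ given positions with probability at most $(1-t/n)^d$. Apply this to the $t$ positions on either side of the boundary between $k$ and $k+1$. A union bound gives the tail in (3), and $\sum_{t=1}^n(1-t/n)^d\le n/(d+1)$ gives the mean. ∎

## 3 What a Schedule Cannot See

The next two lemmas hold under a uniform order for every deterministic schedule. They allow any number of rounds, and calls of any size before $F$.

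**Unread passages.** Let $U$ be the set of unread passages and $u=|U|$.

**Lemma 2.** $\mathbb E|(F\triangle T)\cap U|\ge(k/N)\,\mathbb Eu$. *In particular, $\ell\ge\mathbb Eu/(2H)$ when $k=w$.*

*Proof.* Moving an unread passage $x$ changes no answer. The events $\{x\in U\cap F\}$ and $\{x\in U\setminus F\}$ therefore depend only on the relative order of the other passages. The place of $x$ is uniform and independent of that order. Given either event, $x\in F\triangle T$ with probability at least $\min(k/N,1-k/N)=k/N$. Sum over $x$ and apply (1). ∎

**Hidden swaps.** For $1\le L\le k$, the *band* consists of the places $k-L+1,\dots,k+L$. A call before $F$ is *clean* if none of its shared passages lies in the band.

Pair place $k+1-i$ with place $k+i$, for $i=1,\dots,L$. A pair is *live* if its passages belong to two different clean calls. Let $m_P$ count the live pairs with a passage in call $P$.

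**Lemma 3.** *The true orders can be partitioned into classes on which the calls, $F$, the live pairs and the two calls of each live pair are constant, with the following property. Let $Y$ be the set of private passages of any set of calls, and let $m$ live pairs have exactly one passage in $Y$. Within a class, $|T\cap Y|$ is a constant plus a $\mathrm{Bin}(m,1/2)$ variable. Consequently,*
$$\mathbb E|F\triangle T|\ge\tfrac13\,\mathbb E\sum_P\sqrt{m_P}. \tag{4}$$

*Proof.* Say that a clean call *owns* the band places of its passages. To *flip* a live pair, exchange the owners of its two places. Then refill each owner's band places with its band passages, in their old order.

Only private passages move. They stay inside the band and keep their order within their own call. No answer changes, so by induction on the rounds the schedule makes the same calls and chooses the same $F$. The clean calls and live pairs are also unchanged.

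Flips commute, each undoes itself, and different sets of flips give different orders. Take their orbits as the classes. Within a class, the upper place of each live pair goes to either of its two calls by an independent fair coin, and all other places keep their calls. This gives the law of $|T\cap Y|$.

Finally, the private parts $Y_P$ of the calls are disjoint, so
$$|F\triangle T|\ge\sum_P\big||F\cap Y_P|-|T\cap Y_P|\big|.$$
Apply (F3) to each term within each class. ∎

## 4 Results

**A full final call.** We begin with two rounds and no spare slots. The lower bounds allow any number of first-round calls and any rule for choosing $F$.

**Proposition 1.** *Let $k=w$. For two-round schedules, the following hold with absolute constants.*

*(a) With at most $N$ reads and disjoint first calls, $\ell^*=\Theta(H\sqrt q)$. Dealing cuts $\Theta(H\sqrt q)$ on average at every depth $2w\le R\le N$.*

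*(b) With at most $N$ reads, $\ell^*=\Theta(Hq^{1/3})$. Hold'em with $d=\lfloor Hq^{1/3}/2\rfloor$ takes $H+1$ calls and has $\ell\le H(q^{1/3}+\frac12)$. It cuts $O(Hq^{1/3})$ on average at every depth $2w\le R\le N$.*

*(c) With at most $N+b$ reads, where $1\le b\le N/64$, $\ell^*=\Theta\big(H\min\{q^{1/3},\sqrt{N/b}\}\big)$.*

*(d) With at most $N$ reads, if the best passage must always reach the final call, $\ell^*=\Theta\big(H\min\{\sqrt q,\,w^{1/3}\}\big)$.*

*Proof of the upper bounds.* For (a), let $Z_h$ count the passages of $T$ in dealt hand $h$. Dealing cuts $\frac12\sum_h|Z_h-q|$. At depth $R\ge2w$, each $Z_h$ is hypergeometric, with mean within $1$ of $q$ and variance between $q/8$ and $q+1$. The variance bound and (F2) give $\Theta(H\sqrt q)$.

For (b), the unread passages contain $(H-1)d\cdot w/N\le Hq^{1/3}/2$ members of $T$ on average. By (3), $\mathbb E|G|\le4Hq^{2/3}$, so (2) adds at most $Hq^{1/3}/2+H/2$.

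At depth $R$, the unread passages form no larger a fraction of the top $R$ than of the whole list, so their contribution does not grow. Since $d\le w/2$ and $R\ge2w$, at least $3w/2$ of the top $R$ are read. All community cards therefore fall in $T'$ with probability at most $(2/3)^d$. This event contributes at most $w(2/3)^d=O(1)$, because $w\le(2d+2)^3$. Outside it, $G$ lies within the top $R$, and the proof of Lemma 1 applies unchanged.

For (c), use $M=H+\lceil b/w\rceil\le2H$ hands and $d=\lfloor b/M\rfloor$ community cards, and deal all other passages. The hands have total size at most $N+b\le Mw$ and differ in size by at most one, so each fits in a call. Lemma 1 gives loss $O(H\sqrt{N/b})$. Take the better of this schedule and that of (b).

For (d), use dealing if $\sqrt q\le w^{1/3}$. Otherwise run Hold'em with $d=\lfloor w^{1/3}\rfloor\le q-1$. Force the unread passages and the winner of each hand into $F$, displacing other passages as needed. There are at most $(H-1)d+H\le w$ forced passages, and each displacement adds at most one cut. With Lemma 1, the loss is $O(Hw^{1/3})$.

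*Proof of the lower bounds.* The first-round calls are fixed, and hence so is $u$. If $u>N/64$, Lemma 2 gives $\ell\ge Hq/128$, which suffices for every part. Assume therefore that $u\le N/64$.

Let $e$ be the number of reads minus the number $N-u$ of distinct passages read. We have $e=0$ in (a), $e\le u$ in (b) and (d), and $e\le u+b$ in (c). In all cases $e\le N/32$. There are at most $e$ shared passages. If call $P$ holds $d_P$ of them, then $\sum_Pd_P\le2e$.

Take $L=\min\{w,\lfloor HN/(64e)\rfloor\}$, with $L=w$ if $e=0$. Then
$$L\ge H/4,\qquad L\ge H\min\{q,\,N/(128e)\}.$$

The two passages of a given pair are uniformly random and distinct. The pair can fail to be live in three ways.

- One of its passages is unread or shared. This has probability at most $2(u+e)/N\le1/8$.
- Both are private to the same call. This has probability at most $(w-1)/(N-1)\le1/2$.
- One is private to a call that is not clean. This has probability at most $2\sum_P\frac wN\,d_P\,\frac{2L}N\le\frac{8eL}{HN}\le\frac18$.

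Each pair is thus live with probability at least $1/4$, so $\mathbb E\sum_Pm_P\ge L/2$.

Next, $\sum_Pm_P^2$ is at most the number of ordered pairs of band places, equal or not, whose passages are private to the same call. Hence
$$\mathbb E\sum_Pm_P^2\le2L+4L^2/H\le12L^2/H.$$
By Hölder's inequality,
$$\mathbb E\sum_P\sqrt{m_P}\ \ge\ \frac{(\mathbb E\sum_Pm_P)^{3/2}}{(\mathbb E\sum_Pm_P^2)^{1/2}}\ \ge\ \sqrt{HL/96}.$$
With (1) and (4), this gives, for an absolute $c>0$,
$$\ell\ge cH\min\{\sqrt q,\ \sqrt{N/e}\}. \tag{5}$$

If the minimum in (5) is $\sqrt q$, as it is in (a), we are done. Otherwise $\ell^2\ge c^2H^2N/e$.

In (b), multiply this by $\ell\ge u/(2H)\ge e/(2H)$ to obtain $\ell^3=\Omega(HN)=\Omega(H^3q)$.

In (c), the same argument applies when $u\ge b$, since then $e\le2u$. When $u<b$, we have $e\le2b$ and $\ell=\Omega(H\sqrt{N/b})$.

In (d), any unread passage could be the best, so $F\supseteq U$. Since $|F|\le|T|$,
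$$\ell\ge\mathbb E|F\setminus T|\ge u(1-1/H)\ge e/2.$$
Multiplying gives $\ell^3=\Omega(H^2N)=\Omega(H^3w)$. ∎

Part (a) shows that unequal or adaptive quotas cannot replace overlap. By part (c), a small fraction $\varepsilon$ of extra reads brings the loss to $O(H/\sqrt\varepsilon)$, however large the window. Part (d) locates the limit of dealing at $k=w$: among schedules that always advance the best passage, it is optimal up to a constant factor exactly when $H=\Omega(w^{1/3})$.

**Spare slots.** When $k<w$, the final call can hedge against errors, and we ask how likely it is that anything is cut. For $k\le q$, dealing never cuts [3], so we take $k>q$.

**Proposition 2.** *Fix $H\ge3$, let $q<k<w$, and put $S=w-k$. Let $p^*$ be the least probability of a cut over two-round schedules with at most $N$ reads. There are constants $c,C>0$, depending only on $H$, such that*
$$c\,e^{-CS^{3/2}/\sqrt w}\ \le\ p^*\ \le\ C\,e^{-cS^{3/2}/\sqrt w}.$$
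*The upper bound takes $H+1$ calls. For disjoint first calls, the same statement holds with $S^2/w$ in place of $S^{3/2}/\sqrt w$.*

*Proof of the upper bounds.* Run Hold'em with $d=\lfloor S/(2H)\rfloor$. Also advance all unread passages, and up to $d$ further gap passages from each hand. This takes at most $k+2Hd\le w$ slots.

A cut now requires $X_h\ge f_h+d+1$ for some $h$, which is more than $d$ above its conditional mean. For $d\ge1$, (F1) and (3) with $t=\sqrt{dN}$ bound the probability of a cut by
$$He^{-d^2/t}+2e^{-dt/N}=(H+2)\,e^{-\sqrt{d^3/N}}.$$
Here $d\ge S/(4H)$, as required. If $d=0$, then $S<2H$ and the claim holds by the choice of $C$.

For disjoint calls, use dealing. Each quota exceeds the hand's mean count by $S/H$, so (F1) gives the bound $He^{-2S^2/(H^2w)}$.

*Proof of the lower bounds.* Let $p$ be the probability of a cut. With at most $N$ reads, at most $u$ passages are shared. We distinguish three cases.

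*Case 1: $S\le2^{-14}w$ and $u\ge4HS$.* The quantity $|(F\triangle T)\cap U|$ is at most $S$ when nothing is cut, and is always at most $u$. Since $k\ge w/2$, Lemma 2 gives $u/(2H)\le S+pu$. Thus $p\ge1/(4H)$.

*Case 2: $S\le2^{-14}w$ and $u<4HS$.* Take $L=\lceil\sqrt{Sw}\rceil\le w/64$. Fewer than $8HS\le2^{-11}N$ passages are shared or unread. They all miss the band with probability at least
$$(1-4L/N)^{8HS}\ge e^{-64LS/w}.$$

Given this event, every call is clean, and the passages of a pair are two distinct uniform private passages. As $H\ge3$, the pair is live with probability at least $1/2$. With conditional probability at least $1/3$, at least $L/4$ of the $L$ pairs are therefore live.

Consider any class of Lemma 3 with at least $L/4$ live pairs. A uniformly random set of calls separates each live pair with probability $1/2$, so some set separates $m\ge L/8\ge16S$ of them. Let $Y$ hold its private passages.

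If nothing is cut, then $0\le|F\cap Y|-|T\cap Y|\le S$. By Lemma 3 and (F3) with $t=2S$, this fails within the class with probability at least $c_0e^{-32C_0S^2/L}$. Altogether,
$$p\ge\tfrac{c_0}3\exp\!\big(-64LS/w-32C_0S^2/L\big),$$
and both terms in the exponent are $O(S^{3/2}/\sqrt w)$.

For disjoint calls, every call is always clean. Take $L=k$ and omit the conditioning. A pair is live with probability at least $1-2u/N-1/3\ge1/2$, and the same steps give $p\ge\frac{c_0}3e^{-32C_0S^2/k}$.

*Case 3: $S>2^{-14}w$.* For both claims it suffices to show $p\ge4^{-N}$. With probability at least $2^{-N}$, the shared passages take the last places. Given this event and the answers, the private parts of the calls and the individual unread passages form uniformly interleaved chains.

Call a passage a *contender* if it is among the best $k$ of its chain. There are more than $w$ contenders. This is clear if $u>w$. If $u\le w$, their number is at least $u+(k/w)(N-2u)$. That expression is linear in $u$, equals $Hk>w$ at $u=0$, and equals $w+(H-2)k>w$ at $u=w$.

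Some contender is therefore missing from $F$. With conditional probability at least $2^{-N}$, its chain precedes all the others, and it is cut. ∎

For fixed $H\ge3$, community cards thus improve the exponent by a factor of order $\sqrt{w/S}$. At the ratio $k=w/2$ used by DealRank, no two-round schedule with as few reads improves the exponent by more than a factor depending on $H$.

**More rounds.** Two rounds force a schedule to choose its community cards before seeing any answer. With a third round, it can take them from a ranked hand near the expected threshold, following the pivot choices of [5, 10].

**Proposition 3.** *Fix $H\ge2$, let $k=w$, and let $w\to\infty$. Over schedules with at most $H+1$ calls and any number of rounds, $\ell^*=\Theta(w^{1/6})$. Three rounds attain this order.*

*Proof.* Constants in this proof may depend on $H$.

*Upper bound.* Deal the candidates and rank the first hand $A$. Put $g=\lceil w^{1/3}\rceil$. For each integer $0\le i\le\log_2w$, choose as community cards the passages whose position in the ranked hand $A$ is a multiple of $4^ig$ within distance $2^i\sqrt w+4^ig$ of $q$. Their number is a fixed
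$$d\le\sum_i\big(2^{1-i}\sqrt w/g+3\big)=O(w^{1/6}).$$
In round two, replace the deepest $d$ passages of every other hand by these cards, and rank those hands. Choose the final call by the Hold'em rule.

Let $Z=|T'\cap A|$, which is $\mathrm{Hyp}(N-(H-1)d,w,w)$. Its mean is $q+O(d)$, so $\mathbb E(Z-q)^2=O(w)$.

Take the least $i$ with $|Z-q|\le2^i\sqrt w$. The largest multiple of $4^ig$ not exceeding $Z$, and the next multiple, are each either the position of a community card or outside $[1,w]$. Hence $n_1=|G\cap A|$ satisfies
$$n_1<4^ig\le g\big(1+4(Z-q)^2/w\big),$$
and $\mathbb En_1=O(g)$.

Suppose $|G|\ge2t$ for an integer $t$. In the order of the read passages, $G$ then covers the $t$ positions on one side of the boundary between $k$ and $k+1$. On average, at least $t/H$ of these $t$ fixed positions belong to $A$. By (F1),
$$\Pr(|G|\ge2t)\le\Pr\big(n_1>t/(2H)\big)+2e^{-t/(2H^2)}.$$
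Summing over $t$ gives $\mathbb E|G|=O(g)$. The unread passages cost at most $d$ cuts on average, so (2) gives $\ell=O(d+\sqrt g)=O(w^{1/6})$.

*Lower bound.* We may assume that the schedule makes $H$ calls before $F$, one at a time, some possibly empty. Given the answers so far, the passages not yet read are exchangeable. We may therefore relabel them so that passages are first read in the order $1,2,\dots,N$.

The first $H-1$ calls then lie within $V=\{1,\dots,N-w\}$. Replace them by one oversized call on $V$, whose answer determines all of theirs. Keep the $H$-th call $Q$ and the final call, so that the loss $\ell$ is unchanged.

In this modified schedule, the shared passages are $Q\cap V$, and $u=w-|Q\setminus V|\ge|Q\cap V|$. Lemma 2 gives
$$\mathbb E|Q\cap V|\le\mathbb Eu\le2H\ell. \tag{6}$$

Take $L=\lfloor w^{1/3}\rfloor$ and condition on the order of $V$. This fixes $Q$, while the set of places occupied by $V$ remains uniform. The $i$-th passage of $V$ can have place $y$ only if $V$ occupies exactly $i-1$ of the first $y-1$ places. For $y$ in the band, this count is hypergeometric with variance $\Theta(w)$. By (F2), each passage of $V$ lies in the band with conditional probability $O(L/\sqrt w)$. By (6), both calls are clean except with probability $O(\ell L/\sqrt w)$.

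A given place holds an unread passage with probability $\mathbb Eu/N\le2\ell/w$. A given pair has exactly one passage in $V$ with probability $2w(N-w)/(N(N-1))\ge1/H$. Each pair is therefore live with probability at least
$$1/H-4\ell/w-O(\ell L/\sqrt w).$$

For a small enough $\varepsilon>0$ depending on $H$, either $\ell\ge\varepsilon w^{1/6}$ or this probability is at least $1/(2H)$. In the second case, the number $m\le L$ of live pairs satisfies
$$\mathbb E\sqrt m\ge\mathbb Em/\sqrt L\ge\sqrt L/(2H).$$
Both calls have $m_P=m$, so (1) and (4) give $\ell\ge\sqrt L/(6H)=\Omega(w^{1/6})$. ∎

## 5 Conclusion

For a consistent ranker, fixed $H$ and $k=w$, the least loss with DealRank's $H+1$ calls has order $w^{1/2}$ for two-round splits, $w^{1/3}$ for arbitrary two-round schedules, and $w^{1/6}$ with three or more rounds. Community cards attain the last two orders, and one swapping argument gives all three lower bounds.

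The results concern cuts rather than nDCG@10, and we report no experiments. Plain Hold'em also gives up DealRank's guarantee on the top $q$, since it leaves the deepest candidates unread. Proposition 1(d) prices the guarantee for the best passage only. The sharp constants, the dependence on $H$ in Propositions 2 and 3, and the value of community cards under a noisy ranker remain open.
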